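# The Longest Columns Suffice for Latent Semantic Indexing of Short Documents

Claude

*Autonomous unpublished manuscript*

## Abstract

A cheap way to perform Latent Semantic Indexing (LSI) is to keep the $s$ longest columns of the document-term matrix and decompose only those. The known error bound for this algorithm is additive, and it is informative only when the kept columns carry almost all of the matrix. We ask what the algorithm guarantees when the documents are short. If each document has at most $L\ge2$ distinct terms and $s\ge kL$, we show that its worst-case ratio to the optimal rank $k$ error is exactly $1+k(L-1)/(s-k)$. No other choice of $s$ columns improves the worst-case excess by more than a constant factor. The same exact ratio holds for every entrywise $\ell^q$ loss with $0\le q\le2$. We also determine the order of the number of columns needed for $q>2$, and characterise the losses for which a bounded number suffices.

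## 1 Introduction

A corpus of $m$ documents over $n$ terms is stored as a matrix $A\in\mathbb R^{m\times n}$ with one row per document. LSI [8] replaces $A$ by its best rank $k$ approximation $A_k$, obtained from the truncated Singular Value Decomposition (SVD).

To avoid decomposing all of $A$, Zhang and Zhu [20] keep the submatrix $S$ of its $s$ longest columns, without rescaling, and project $A$ onto the top $k$ left singular vectors of $S$. They prove that the result $D^*$ satisfies

$$\|A-D^*\|_F^2\le\|A-A_k\|_F^2+2\sqrt k\,(1-p)\|A\|_F^2,\qquad p=\|S\|_F^2/\|A\|_F^2 . \tag{1}$$

However, their linear running time requires $s$ to be a constant, while making $1-p$ small may require almost all $n$ columns. For arbitrary matrices no constant $s$ can work, because the longest columns may be copies of one vector.

A document-term matrix has a further property: each row has few nonzero entries. In this paper, we ask whether that property alone makes a constant $s$ sufficient. It does. If every row has at most $L\ge2$ nonzero entries and $s\ge kL$, then

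$$\|A-D^*\|_F^2\le\left(1+\frac{k(L-1)}{s-k}\right)\|A-A_k\|_F^2 , \tag{2}$$

and the factor is best possible for all such $k$, $L$ and $s$. Thus about $kL/\varepsilon$ columns give relative error $\varepsilon$, even when $p$ is close to zero. Nothing is assumed about the spectrum or the term frequencies.

We also prove the following.

- The ratio is bounded exactly when $s>(k-1)L$.
- Every rule for choosing the columns of $S$ needs $\Omega(kL/\varepsilon)$ of them. So the suggestion in [20] that the longest columns are the best choice is correct in the worst case, up to a constant factor.
- The same columns preserve the cost of $k$-means clustering and of nonnegative matrix factorisation.
- The factor in (2) is also exact for the entrywise loss $|x|^q$, $0\le q\le2$. For $q>2$, the required number of columns becomes $\Theta_q(Lk^{q/2}/\varepsilon^{q-1})$. For a general loss, one scalar inequality decides whether a bounded number suffices.

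The paper proceeds as follows. Section 2 collects the tools, and Section 3 states the algorithm. Section 4 proves the error bounds and gives the running time. Section 5 constructs the matching examples. Section 6 compares the results with earlier work, and Section 7 concludes.

## 2 Preliminary

We write $|x|$ for the Euclidean length of a vector and $\mathbf e_i$ for a standard unit vector. The columns of $A$ and $X$ are $a_j$ and $x_j$, and $T_j=\{i:A_{ij}\ne0\}$. All projectors are orthogonal.

A matrix is *$L$-sparse* if each row has at most $L$ nonzero entries. If $Z$ is $L$-sparse and its columns have length at most 1, the Cauchy-Schwarz inequality in each row gives

$$|Zx|^2\le L\sum_{i,j}Z_{ij}^2x_j^2\le L|x|^2 . \tag{3}$$

Let $M$ be positive semidefinite, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ (padded with zeros) and orthonormal eigenvectors $u_t$. Let $\Pi$ project onto $u_1,\dots,u_k$. For any projector $\Pi'$ of rank at most $k$,

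$$\mathrm{Tr}\big((\Pi-\Pi')M\big)\ge(\lambda_k-\lambda_{k+1})\big(k-\mathrm{Tr}(\Pi\Pi')\big). \tag{4}$$

Indeed, with $\pi_t=|\Pi'u_t|^2$, the left side is $\sum_{t\le k}\lambda_t(1-\pi_t)-\sum_{t>k}\lambda_t\pi_t$, and $\sum_{t>k}\pi_t\le\sum_{t\le k}(1-\pi_t)=k-\mathrm{Tr}(\Pi\Pi')$.

A *loss* is an even function $g:\mathbb R\to[0,\infty)$ that is nondecreasing on $[0,\infty)$ and has $g(0)=0$. For a vector or a matrix, $G(\cdot)$ is the sum of $g$ over its entries. The *$\ell^q$ loss* is $g(x)=|x|^q$, where $|x|^0$ is the indicator of $x\ne0$. For $q=2$ we have $G(\cdot)=\|\cdot\|_F^2$.

The next lemma is a known consequence of Lewis's change of density [13, 16]. We include its proof for completeness.

**Lemma 1.** *Consider the $\ell^q$ loss, $q\ge0$, and a subspace $U\subseteq\mathbb R^m$ of dimension at most $k$. There are $\beta_i\in[0,1]$ with $\sum_i\beta_i\le k^{\max(1,q/2)}$ such that $|x_i|^q\le\beta_iG(x)$ for all $x\in U$ and all $i$.*

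*Proof.* Suppose $q>0$ and $d=\dim U\ge1$. Parametrise $U$ by $x_i=v_i^Tz$ with $z\in\mathbb R^d$, ignoring coordinates with $v_i=0$. Maximise $\det H$ over the compact set of positive semidefinite $H$ with $\sum_i(v_i^THv_i)^{q/2}\le d$. The maximiser is positive definite, so after a change of basis it is $I$. The constraint is active, and the Lagrange condition gives

$$\sum_i|v_i|^q=d,\qquad\sum_i|v_i|^{q-2}v_iv_i^T=I ,$$

where the multiplier is found by taking traces.

For $|z|=1$ we therefore have $|x_i|\le|v_i|$ and $\sum_i|v_i|^{q-2}x_i^2=1$. If $q\le2$, this gives $G(x)\ge1$. If $q>2$, Hölder's inequality gives $G(x)\ge d^{1-q/2}$. So we can take $\beta_i=\min\{1,|v_i|^qd^{\max(0,q/2-1)}\}$. For $q=0$, take a limit point of these vectors $\beta$ as $q\downarrow0$. □

## 3 Algorithm

Figure 1 states the algorithm of [20], together with its direct analogue for other losses. For the $\ell^0$ loss, the weight of a term is its document frequency.

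> **Input:** $A\in\mathbb R^{m\times n}$, a loss $g$, and integers $1\le k\le s\le n$.
>
> **Output:** an approximation to $A$ of rank at most $k$.
>
> - Find the weight $w_j=G(a_j)$ of every column.
> - Let $S$ consist of $s$ columns of largest weight, breaking ties arbitrarily.
> - For the $\ell^2$ loss, let $Q$ project onto the top $\min\{k,\mathrm{rank}\,S\}$ left singular vectors of $S$, and return $D^*=QA$.
> - For any other loss, fit a matrix of rank at most $k$ to $S$, and pad it with zero columns.

**Figure 1. Low-rank approximation from the heaviest columns.**

We number the columns so that $w_1\ge\cdots\ge w_n$, and write $A=[S,B]$. To *truncate* a matrix is to set its columns after the $s$-th to zero. The two quantities to be compared are

$$\mathrm{OPT}=\inf_{\mathrm{rank}\,X\le k}G(A-X),\qquad \mathrm{OPT}_s=\inf_{\mathrm{rank}\,Y\le k}G(S-Y)+G(B).$$

For the $\ell^2$ loss,

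$$\|A-D^*\|_F^2=\|S-S_k\|_F^2+\|(I-Q)B\|_F^2\le\mathrm{OPT}_s . \tag{5}$$

A column of weight zero is fitted at no cost by a zero column. In particular, $\mathrm{OPT}_s=\mathrm{OPT}$ if $w_s=0$. We therefore assume that all weights are positive.

## 4 Analysis

### 4.1 Error Bound

Let $\Lambda\ge k$ be such that no set of at most $k$ rows of $A$ contains more than $\Lambda$ nonzero entries. For an $L$-sparse matrix we can take $\Lambda=kL$.

Given an approximation $X$, the fraction of column $j$ that it explains is

$$c_j=1-G(a_j-x_j)/w_j\le1 .$$

Put $c_j^+=\max\{c_j,0\}$. The main observation is that these fractions have a bounded sum, however many columns there are and however their weights differ.

**Lemma 2.** *For the $\ell^q$ loss with $0\le q\le2$, every $X$ of rank at most $k$ satisfies $\sum_jc_j^+\le\Lambda$.*

*Proof.* Apply Lemma 1 to the column space of $X$, and set $\mu_j=\sum_{i\in T_j}\beta_i$. The function $|x|^{q/2}$ is subadditive, so $|a-x|^q\ge(|a|^{q/2}-|x|^{q/2})^2$. Summing down column $j$ and using the Cauchy-Schwarz inequality, we obtain

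$$\begin{aligned}
G(a_j-x_j)&\ge w_j-2\sum_{i\in T_j}|A_{ij}|^{q/2}|X_{ij}|^{q/2}+G(x_j)\\
&\ge w_j-2\sqrt{w_j\mu_jG(x_j)}+G(x_j)\\
&\ge w_j(1-\mu_j).
\end{aligned}$$

Hence $c_j^+\le\mu_j$. If row $i$ has $L_i$ nonzero entries, then $\sum_j\mu_j=\sum_i\beta_iL_i\le\Lambda$, because $0\le\beta_i\le1$ and $\sum_i\beta_i\le k$. □

**Theorem 1.** *For the $\ell^q$ loss with $0\le q\le2$, if $s\ge\Lambda$ and $s>k$, then*

$$\mathrm{OPT}_s\le\left(1+\frac{\Lambda-k}{s-k}\right)\mathrm{OPT}.$$

*In particular, (2) holds.*

*Proof.* Let $X$ have rank at most $k$, and put $y=\sum_{j\le s}c_j^+$. The ordering of the weights and Lemma 2 give

$$G(A-X)\ge w_s(s-y),\qquad\sum_{j>s}w_jc_j\le w_s(\Lambda-y). \tag{6}$$

The second sum is exactly the loss added by truncating $X$.

Suppose $y\ge k$. Since

$$(\Lambda-k)(s-y)-(\Lambda-y)(s-k)=(y-k)(s-\Lambda)\ge0,$$

truncation adds at most $\frac{\Lambda-k}{s-k}G(A-X)$.

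Suppose instead that $y<k$. Let $X'$ agree with $A$ on the first $k$ columns and vanish elsewhere. The numbers $c_1^+,\dots,c_s^+$ lie in $[0,1]$ and sum to less than $k$, so

$$\begin{aligned}
\sum_jw_jc_j&\le\sum_{j\le s}(w_j-w_s)c_j^++w_s\Lambda\\
&\le\sum_{j\le k}(w_j-w_s)+w_s\Lambda .
\end{aligned}$$

Consequently,

$$G(A-X')-G(A-X)=\sum_jw_jc_j-\sum_{j\le k}w_j\le w_s(\Lambda-k),$$

while $G(A-X)\ge w_s(s-k)$ by (6).

In both cases, some matrix of rank at most $k$ supported on the first $s$ columns has loss within the stated factor of $G(A-X)$. Take the infimum over $X$. Inequality (2) follows from (5). □

Truncation also respects the constraints of many low-rank models.

**Corollary 1.** *For $0\le q\le2$ and $s\ge\Lambda$, truncating any $X$ of rank at most $k$ multiplies its loss by at most $1+\Lambda/s$. In particular, for $q=2$ and every projector $P$ of rank at most $k$,*

$$\|A-PA\|_F^2\le\|S-PS\|_F^2+\|B\|_F^2\le(1+\Lambda/s)\|A-PA\|_F^2 . \tag{7}$$

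*Proof.* Use (6) and $\Lambda-y\le(\Lambda/s)(s-y)$. Taking $X=PA$ gives the right inequality of (7). The left one holds because $\|B-PB\|_F\le\|B\|_F$. □

The $k$-means cost of a partition of the documents has the form $\|A-PA\|_F^2$, and a truncated nonnegative factorisation is still nonnegative. For either problem, an $\alpha$-approximate solution for $S$ thus yields an $\alpha(1+\Lambda/s)$-approximate solution for $A$.

For $s<kL$, padding with zeros can fail even when $A$ has rank $k$. The projection step of the algorithm extends the guarantee to $L-1$ further values of $s$.

**Theorem 2.** *If $A$ is $L$-sparse and $s=(k-1)L+r$ with $1\le r\le L$, then*

$$\|A-D^*\|_F^2\le\frac{2L}{r}\,\|A-A_k\|_F^2 .$$

*Proof.* Scale $A$ so that $w_s=1$. Let $\tilde S$ be $S$ with its columns shrunk to unit length, so that $SS^T\succeq\tilde S\tilde S^T$. Let $\lambda_t$ be the eigenvalues of $SS^T$, and put $\tau=\sum_{t>k}\lambda_t$. The matrix $\tilde S\tilde S^T$ has trace $s$, and its eigenvalues are at most $L$ by (3). Hence $\lambda_k+\tau\ge r$. In particular $Q$ has rank $k$, and since $\lambda_{k+1}\le\tau$,

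$$\lambda_k-\lambda_{k+1}\ge r-2\tau . \tag{8}$$

Let $P$ be a rank $k$ projector with $PA=A_k$, and set

$$e=\|(I-P)S\|_F^2\ge\tau,\qquad f=\|(I-P)B\|_F^2,\qquad\kappa=2L/r\ge2 .$$

We must show that $\tau+\|(I-Q)B\|_F^2\le\kappa(e+f)$. Applying (3) to $[\tilde S,B]$ gives

$$\|PB\|_F^2\le kL-\|P\tilde S\|_F^2\le kL-(s-e)=L-r+e . \tag{9}$$

If $e\ge r/2$, then $\tau+\|B\|_F^2\le f+2e+L-r\le f+\kappa e$, which suffices.

Now let $e<r/2$. Then (9) gives $\|PB\|_F^2\le L(1-1/\kappa)$. With $z=\|(I-Q)P\|_F^2=k-\mathrm{Tr}(PQ)$, we have

$$\begin{aligned}
\|(I-Q)B\|_F^2&\le\big(\sqrt f+\sqrt z\,\|PB\|_F\big)^2\\
&\le\kappa f+\frac{z\|PB\|_F^2}{1-1/\kappa}\\
&\le\kappa f+Lz .
\end{aligned}$$

The left side is also at most $\|B\|_F^2\le f+L(1-1/\kappa)$. It is therefore at most $\kappa f+L\zeta$, where $\zeta=\min\{z,1-1/\kappa\}$.

Since $r-2\tau>0$, inequalities (4) and (8) give $e\ge\tau+(r-2\tau)\zeta$. It remains to check that

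$$\kappa\big(\tau+(r-2\tau)\zeta\big)-(\tau+L\zeta)\ge0 .$$

This expression is affine in $\zeta$. It equals $(\kappa-1)\tau$ at $\zeta=0$ and $(\kappa-1)(r/2-\tau)$ at $\zeta=1-1/\kappa$. Both values are nonnegative. □

### 4.2 Other Losses

Beyond $q=2$, the dependence on both $k$ and $\varepsilon$ changes.

**Theorem 3.** *Let $q>2$, $0<\varepsilon\le1$ and $\Gamma=2q^qLk^{q/2}$. If $A$ is $L$-sparse and $s\ge2\Gamma(4/\varepsilon)^{q-1}$, then $\mathrm{OPT}_s\le(1+\varepsilon)\mathrm{OPT}$ for the $\ell^q$ loss.*

*Proof.* We first show that every $X$ of rank at most $k$ satisfies

$$\sum_j(c_j^+)^{q-1}\le\Gamma . \tag{10}$$

Define $\mu_j$ as in Lemma 2. Now $\sum_j\mu_j\le Lk^{q/2}$, so it is enough to prove $c_j^{q-1}\le2q^q\mu_j$ when $c_j>0$. This is immediate if $\mu_j\ge1/2$.

Otherwise, scale $a_j$ and $x_j$ together so that $w_j=1$, and let $t$ be the $\ell^q$ norm of $x_j$ on $T_j$. Since $c_j>0$, we have $0<t^q\le\mu_jG(x_j)$. The loss outside $T_j$ is $G(x_j)-t^q\ge t^q/(2\mu_j)$. The loss on $T_j$ is at least $\max\{1-t,0\}^q\ge1-qt$. Hence

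$$0<c_j\le qt-\frac{t^q}{2\mu_j}.$$

It follows that $t^{q-1}<2q\mu_j$ and $c_j^{q-1}\le(qt)^{q-1}\le2q^q\mu_j$. This proves (10).

Put $\theta=\varepsilon/4$, $E=G(A-X)$ and $H=\{j:c_j>\theta\}$. By (10),

$$|H|\le\Gamma\theta^{1-q}\le s/2,\qquad\sum_{j\in H}c_j\le\Gamma\theta^{2-q}\le\theta s/2 .$$

Each column outside $H$ has loss at least $w_j/2$. So $\sum_{j\notin H}w_j\le2E$, and in particular $w_ss\le4E$. Truncation therefore adds

$$\sum_{j>s}w_jc_j\le\frac{w_s\theta s}{2}+\theta\sum_{j\notin H}w_j\le4\theta E=\varepsilon E .\qquad\square$$

For a general loss there is a dichotomy: either a bounded number of heaviest columns suffices, or no bounded selection of columns does.

**Theorem 4.** *For a loss $g$, the following are equivalent.*

*(a) For every $\delta\in(0,1)$ there is $C_\delta\ge1$ such that, for all real $a$ and $x$,*

$$g(a-x)\ge(1-\delta)g(a)-C_\delta\,g(x). \tag{11}$$

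*(b) For all $k$, $L$ and $\varepsilon\in(0,1)$ there is $s$ such that $\mathrm{OPT}_s\le(1+\varepsilon)\mathrm{OPT}$ for every $L$-sparse $A$ with at least $s$ columns.*

*(c) Statement (b) holds for $k=L=1$ when $S$ may be any $s$ columns, chosen with full knowledge of $A$.*

*Proof.* Clearly (b) implies (c).

Assume (c). Take $A=aI_n$ with $n=\lceil s/\varepsilon\rceil$. The omitted columns alone cost $(n-s)g(a)$. Comparing with the matrix whose entries all equal $x$, we get

$$(n-s)g(a)\le(1+\varepsilon)\,n\big(g(a-x)+(n-1)g(x)\big).$$

Thus $g(a-x)\ge\frac{1-\varepsilon}{1+\varepsilon}g(a)-n\,g(x)$. As $n$ does not depend on $a$ or $x$, this gives (a).

Now assume (a). Iterating (11) with $\delta=1/2$ gives a constant $K\ge1$ such that $g(y_1+\cdots+y_k)\le K\sum_tg(y_t)$ for all real $y_t$. Set

$$\delta=\varepsilon/4,\qquad R=L+\lceil C_\delta KL/\delta\rceil,\qquad s\ge Rk(1+8/\varepsilon).$$

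Let $X$ have rank at most $k$. Write $d_j$ for the loss in column $j$, $E_i$ for the loss in row $i$, and $E$ for the total loss.

Perform $R$ rounds. In each round, choose from the remaining columns of $X$ a basis of their span with maximum volume, and remove it. The basis is empty if the span is zero. Let $H$ be the set of removed indices, so that $|H|\le Rk$. By Cramer's rule, every $x_j$ with $j\notin H$ can be expanded in each of these $R$ disjoint bases with coefficients in $[-1,1]$.

Fix a row $i$. At least $R-L$ of the bases contain no index $t$ with $A_{it}\ne0$. For each such basis $\mathcal B$ and each $j\notin H$,

$$g(X_{ij})\le K\sum_{t\in\mathcal B}g(X_{it})=K\sum_{t\in\mathcal B}g(A_{it}-X_{it}).$$

Averaging over these bases gives $g(X_{ij})\le KE_i/(R-L)$. Summing over the nonzero positions of $A$, we obtain

$$\sum_{j\notin H}\sum_{i\in T_j}g(X_{ij})\le\frac{KL}{R-L}E\le\frac{\delta E}{C_\delta}.$$

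By (11), every set $J$ of columns disjoint from $H$ therefore satisfies $\sum_Jd_j\ge(1-\delta)\sum_Jw_j-\delta E$. Since $\delta\le1/3$, it follows that

$$\sum_{j\in J}w_j\le2E,\qquad\sum_{j\in J}(w_j-d_j)\le3\delta E .$$

The first inequality gives $(s-Rk)w_s\le2E$. By the second, truncating $X$ adds

$$\sum_{j>s}(w_j-d_j)\le3\delta E+Rk\,w_s\le\left(3\delta+\frac{2Rk}{s-Rk}\right)E\le\varepsilon E .$$

This proves (b). □

If $\sqrt g$ is subadditive, we can take $K=k$ and $C_\delta=1/\delta$, so $s=O(k^2L/\varepsilon^3)$ suffices. This covers the Huber, Cauchy and Tukey losses. Condition (11) fails for $e^{|x|}-1$ and for $\max\{|x|-1,0\}$, as one sees by taking $a=2x$.

### 4.3 Computational Complexity

Consider the $\ell^2$ loss, an $L$-sparse matrix with $\mathrm{nnz}(A)$ nonzero entries, and $0<\varepsilon\le1$. By (2), $s=k+\lceil k(L-1)/\varepsilon\rceil$ columns give the ratio $1+\varepsilon$. As in [20], we charge $O(s^3)$ operations for an $s\times s$ eigen-decomposition.

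Finding the weights and selecting $S$ takes $O(\mathrm{nnz}(A)+n)$ operations. Accumulating $S^TS$ row by row takes $O(L\,\mathrm{nnz}(A)+s^2)$. The top $k$ right singular vectors of $S$ are thus found deterministically in

$$O\big(L\,\mathrm{nnz}(A)+n+(kL/\varepsilon)^3\big)$$

operations. They specify $[S_k,0]$, which already has the ratio $1+\varepsilon$. Neither $k$ nor $1/\varepsilon$ multiplies the input size in this bound. Explicit factors of $D^*$ cost a further $O(k(\mathrm{nnz}(A)+m+n))$.

The method also handles a changing corpus. Keep the nonzero entries of $A^TA$ and the ordered column weights in balanced search trees. Inserting or deleting a document then takes $O(L^2\log n)$ operations. At any time, the $k$ singular vectors can be produced in $O(s^2\log n+s^3)$ operations, independently of $m$.

## 5 Worst-Case Examples

We first show that the analysis of the longest columns is sharp.

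**Theorem 5.** *Let $L\ge2$, and let $\rho$ be the smallest factor such that $\|A-D^*\|_F^2\le\rho\|A-A_k\|_F^2$ for all $L$-sparse $A$.*

*(a) If $s\ge kL$, then $\rho=1+k(L-1)/(s-k)$. This is also the worst case of $\mathrm{OPT}_s/\mathrm{OPT}$ for each $0\le q\le2$.*

*(b) If $s=(k-1)L+r$ with $1\le r\le L$, then $L/\lceil r/2\rceil\le\rho\le2L/r$. In particular, $\rho=2L/r$ for even $r$.*

*(c) If $k\le s\le(k-1)L$, then $\rho=\infty$.*

*Proof.* The upper bounds are Theorems 1 and 2.

(a) Let $S=\mathrm{diag}(\gamma_1,\dots,\gamma_s)$ with $\gamma_1>\cdots>\gamma_s>1$. Let $B$ contain $L-1$ copies of each of $\mathbf e_{s-k+1},\dots,\mathbf e_s$. For $q=0$, break the ties in favour of $S$.

Keeping the last $k$ rows of $A$ shows that $\mathrm{OPT}\le(s-k)\gamma_1^q$. Lemma 2, applied to $S$ with $\Lambda=k$, shows that $\mathrm{OPT}_s\ge s-k+k(L-1)$. For $q=2$ we have $QB=0$ because $s\ge2k$, so (5) is an equality. Let $\gamma_1\downarrow1$.

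(b) For small $\delta>0$, take the following columns:

- $L$ copies of $2\mathbf e_t$ for each $t<k$;
- $\lceil r/2\rceil$ copies of $(1+2\delta)\mathbf e_k$;
- $\lfloor r/2\rfloor$ copies of $(1+\delta)\mathbf e_{k+1}$;
- $L-\lfloor r/2\rfloor$ copies of $\mathbf e_{k+1}$.

The first three groups form $S$. The algorithm projects onto $\mathbf e_1,\dots,\mathbf e_k$ and has error at least $L$. Discarding row $k$ instead costs $\lceil r/2\rceil(1+2\delta)^2$. Let $\delta\downarrow0$.

(c) Take $L$ copies of $2\mathbf e_t$ for each $t<k$, and one copy of $\mathbf e_k$. This matrix has rank $k$, but $D^*$ misses its last column. □

Next we show that a better selection rule can gain only a constant factor. We have not tried to optimise the constant.

**Theorem 6.** *For $L\ge2$ and $s\ge kL$, there is an $L$-sparse $A$ of rank greater than $k$ with the following property. If $S$ is any set of $s$ columns and $Q$ is computed from $S$ as in Figure 1, then*

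$$\|A-QA\|_F^2\ge\left(1+10^{-7}\,\frac{k(L-1)}{s}\right)\|A-A_k\|_F^2 .$$

*Proof.* Put $\ell=L-1$ and $N=\lceil40s/k\rceil$. The matrix $A$ is block diagonal with $k$ identical blocks.

A block has one row for each $\ell$-element subset of $\{1,\dots,N\}$, and one extra row. Let $v$ be the positive unit vector that is constant on the subset rows and zero on the extra row. Let $v_0$ be the unit vector of the extra row. For $j\le N$, the column $f_j$ is the indicator of the subsets containing $j$, scaled to unit length. The last column is $h=\sqrt\ell\,(v+v_0)$. Every row has at most $L$ nonzero entries.

Counting subsets gives $f_j^Tv=\sqrt{\ell/N}$, and $f_i^Tf_j=(\ell-1)/(N-1)$ for $i\ne j$. So $\sum_jf_jf_j^T$ has the eigenvector $v$ with eigenvalue $\ell$, and its other eigenvalues are at most 1. On the invariant plane spanned by $v$ and $v_0$, the block of $AA^T$ is

$$\ell\begin{pmatrix}2&1\\1&1\end{pmatrix}.$$

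Let $\varphi=(1+\sqrt5)/2$. The top eigenvalue of the block is $\varphi^2\ell\in(2\ell,3\ell)$, and all its other eigenvalues are at most $\ell$. The top eigenvector $u=(\varphi v+v_0)/\sqrt{\varphi^2+1}$ satisfies

$$(u^Tv_0)^2>\tfrac14,\qquad(u^Th)^2<1.9\,\ell,\qquad(u^Tf_j)^2\le\ell/N . \tag{12}$$

Let $P$ project onto the $k$ copies of $u$, and put $z=k-\mathrm{Tr}(PQ)$. Using (4) for the second inequality, we have

$$\|A-A_k\|_F^2\le kN\le41s,\qquad\|A-QA\|_F^2-\|A-A_k\|_F^2\ge\ell z . \tag{13}$$

Suppose that $S$ omits $h$ in at least $k/4$ blocks. In those blocks $Qv_0=0$, so $z\ge k/16$ by (12).

Otherwise, note that at most $k/2$ blocks contribute more than $N/20$ columns $f_j$ to $S$. So at least $k/4$ blocks contribute $h$ and at most $N/20$ other columns. Form $P'$ from $P$ by replacing $u$ with $h/|h|$ in these blocks. Since $|h|^2=2\ell$, (12) gives

$$\mathrm{Tr}\big((P'-P)SS^T\big)\ge\frac k4(2-1.9-0.05)\ell=\frac{k\ell}{80}.$$

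The projector $Q$ is optimal for $S$. Moreover, $SS^T$ has spectral norm at most $3\ell$, and $Q-P$ has rank at most $2k$ and squared Frobenius norm at most $2z$. Therefore

$$\frac{k\ell}{80}\le\mathrm{Tr}\big((Q-P)SS^T\big)\le3\ell\sqrt{2k}\sqrt{2z}.$$

In both cases $z\ge k/480^2$. The theorem follows from (13), since $41\cdot480^2<10^7$. □

Finally, the number of columns in Theorem 3 has the right order, whichever columns are used.

**Theorem 7.** *For each $q>2$ there are $\alpha_q,\varepsilon_q>0$ with the following property. For all $k$, $L$ and $0<\varepsilon<\varepsilon_q$, there is an $L$-sparse $A$ such that every $Y$ of rank at most $k$ with $\ell^q$ loss at most $(1+\varepsilon)\mathrm{OPT}$ has at least $\alpha_qLk^{q/2}/\varepsilon^{q-1}$ nonzero columns.*

*Proof.* Put $t=4\varepsilon$ and $N=\lfloor\frac12(k/q)^{q/2}t^{1-q}\rfloor$. Choose $\varepsilon_q$ so that $t<1$ and $N\ge1$. Let $A=[I_N,\dots,I_N]$ with $L$ copies, so that $n=LN$.

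Two independent uniform vectors in $\{\pm k^{-1/2}\}^k$ satisfy $\mathbb E|v^Tv'|^q\le(q/k)^{q/2}$, by Khintchine's inequality. Hence there are $N$ unit vectors in $\mathbb R^k$ whose Gram matrix $V$ has $\sum_{i\ne j}|V_{ij}|^q\le N^2(q/k)^{q/2}$. The approximation $t[V,\dots,V]$ shows that

$$\mathrm{OPT}\le n\big((1-t)^q+Nt^q(q/k)^{q/2}\big)\le n(1-2\varepsilon).$$

The loss of $Y$ is therefore at most $n(1-\varepsilon)$, so its explained fractions sum to at least $\varepsilon n$. If $Y$ has $s$ nonzero columns, Hölder's inequality and (10) give $(\varepsilon n)^{q-1}\le s^{q-2}\Gamma$, that is,

$$(s/n)^{q-2}\ge\varepsilon^{q-1}n/\Gamma .$$

Since $n\ge\frac14L(k/q)^{q/2}(4\varepsilon)^{1-q}$, the right side is bounded below by a positive number depending only on $q$. So $s=\Omega_q(n)$, as required. □

## 6 Related Work

The closest work is that of Zhang and Zhu [20], who proposed the algorithm and proved (1). Discarding infrequent terms is common practice, and it has been studied by experiment and simulation [19, 5]. Johnstone and Lu [12] analysed the selection of high-variance coordinates in a spiked covariance model. We know of no earlier worst-case relative error bound for selection by column length alone.

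Drineas, Kannan and Mahoney [9] obtained additive error from $O(k/\varepsilon^2)$ sampled and rescaled columns. Cohen et al. [7] introduced projection-cost preserving sketches, of which (7) is an instance, and constructed them for arbitrary matrices from $O(k/\varepsilon^2)$ columns. Their columns are rescaled, and choosing them requires an approximate SVD and spectral sparsification. Corollary 1 requires none of these steps, and it uses fewer columns when $L=o(1/\varepsilon)$. For longer documents their sketch is the smaller one.

Guruswami and Sinop [11] and Boutsidis, Drineas and Magdon-Ismail [3] showed that the span of $O(k/\varepsilon)$ columns contains a near-optimal subspace. That subspace is found by returning to $A$, and it need not be the top singular subspace of the sketch. Theorem 6 shows that the distinction costs a factor of order $L$ for unscaled columns. Papailiopoulos, Kyrillidis and Boutsidis [14] keep the columns with the largest leverage scores. This needs singular vectors of $A$, and the number of columns depends on how the scores decay.

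For general matrices, Clarkson and Woodruff [6] achieve relative error in randomised time $O(\mathrm{nnz}(A))+(m+n)\,\mathrm{poly}(k/\varepsilon)$. Frequent Directions [10] is deterministic and takes $O(mnk/\varepsilon)$ time. For bounded $L$, Section 4.3 gives a deterministic bound with no product of a matrix dimension and $k/\varepsilon$.

For entrywise losses on general matrices, Song, Woodruff and Zhong showed that $\mathrm{poly}(k)$ columns can lose a factor $k^{\Omega(1)}$ in $\ell^1$ [17]. They also showed that a constant factor for the Huber loss needs $\Omega(\sqrt{\log n})$ columns [18]. Theorems 1 and 4 show that both obstacles disappear for short documents. The zero-one law in [18] concerns $O(k\log n)$ columns and factors that grow with $k$, and it is the model for the question answered in Theorem 4. The algorithms of [2, 1] can be used for the last step of Figure 1.

Several of our tools are borrowed. Inequality (3) is familiar from parallel coordinate descent [15], and Lemma 1 comes from [13, 16]. Maximum-volume bases go back to Auerbach and are applied to general losses in [18]. Condition (11) is a form of the inequality behind the Brezis-Lieb lemma [4].

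## 7 Conclusions

The vocabulary size needed for LSI is controlled by the length of the documents, independently of the size of the corpus. For $s\ge kL$, keeping the $s$ heaviest columns has the exact worst-case ratio $1+k(L-1)/(s-k)$ under every $\ell^q$ loss with $0\le q\le2$. The resulting number of columns has optimal order among unscaled selections for $q\ge2$, and Theorem 4 identifies all losses for which a bounded number is enough.

The exact ratio remains undetermined for odd $r<L$ in Theorem 5(b), and we do not claim that the bound in Theorem 4 is sharp. We have run no experiments. The guarantees are most informative for corpora such as queries, titles and tags, where $kL$ is far below $n$.

## References

[1] P. Anderson, A. Bakshi, and S. B. Hopkins. Entrywise low-rank approximation and matrix $p\to q$ norms via global correlation rounding. arXiv:2604.22699, 2026.

[2] F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee, and D. P. Woodruff. A PTAS for $\ell_p$-low rank approximation. In *SODA*, 2019.

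[3] C. Boutsidis, P. Drineas, and M. Magdon-Ismail. Near-optimal column-based matrix reconstruction. *SIAM Journal on Computing*, 43(2), 2014.

[4] H. Brezis and E. Lieb. A relation between pointwise convergence of functions and convergence of functionals. *Proceedings of the AMS*, 88(3), 1983.

[5] V. Bystrov, V. Naboka-Krell, A. Staszewska-Bystrova, and P. Winker. Analysing the impact of removing infrequent terms on topic quality in latent Dirichlet allocation models. *Central European Journal of Economic Modelling and Econometrics*, 2025.

[6] K. L. Clarkson and D. P. Woodruff. Low-rank approximation and regression in input sparsity time. *Journal of the ACM*, 63(6), 2017.

[7] M. B. Cohen, S. Elder, C. Musco, C. Musco, and M. Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. In *STOC*, 2015.

[8] S. Deerwester, S. T. Dumais, G. W. Furnas, T. K. Landauer, and R. Harshman. Indexing by latent semantic analysis. *JASIS*, 41(6), 1990.

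[9] P. Drineas, R. Kannan, and M. W. Mahoney. Fast Monte Carlo algorithms for matrices II: Computing a low-rank approximation to a matrix. *SIAM Journal on Computing*, 36(1), 2006.

[10] M. Ghashami, E. Liberty, J. M. Phillips, and D. P. Woodruff. Frequent Directions: Simple and deterministic matrix sketching. *SIAM Journal on Computing*, 45(5), 2016.

[11] V. Guruswami and A. K. Sinop. Optimal column-based low-rank matrix reconstruction. In *SODA*, 2012.

[12] I. M. Johnstone and A. Y. Lu. On consistency and sparsity for principal components analysis in high dimensions. *Journal of the American Statistical Association*, 104(486), 2009.

[13] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63, 1978.

[14] D. Papailiopoulos, A. Kyrillidis, and C. Boutsidis. Provable deterministic leverage score sampling. In *KDD*, 2014.

[15] P. Richtárik and M. Takáč. Parallel coordinate descent methods for big data optimization. *Mathematical Programming*, 156, 2016.

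[16] G. Schechtman and A. Zvavitch. Embedding subspaces of $L_p$ into $\ell_p^N$, $0<p<1$. *Mathematische Nachrichten*, 227, 2001.

[17] Z. Song, D. P. Woodruff, and P. Zhong. Low rank approximation with entrywise $\ell_1$-norm error. In *STOC*, 2017.

[18] Z. Song, D. P. Woodruff, and P. Zhong. Towards a zero-one law for column subset selection. In *NeurIPS*, 2019.

[19] Y. Yang and J. O. Pedersen. A comparative study on feature selection in text categorization. In *ICML*, 1997.

[20] D. Zhang and Z. Zhu. A fast approximate algorithm for large-scale latent semantic indexing. In *ICDIM*, 2008.
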